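# Normalization and entanglement spectrum of the unbiased measure over matrix product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leontica and Green expressed the Fubini–Study measure on matrix product states as a reweighting of the sequentially generated ensemble. They left its normalization unevaluated and its entanglement spectrum known only approximately. We determine the leading exponential order of the normalization and the exact limiting spectrum for long open chains, at any fixed local dimension $d\ge2$ and large bond dimension. Both are given by the positive solution of one linear integral equation on a disc. The spectrum is not a Marchenko–Pastur law for any $d$. We also prove that the transfer operator is gapped at each fixed bond dimension, and obtain the logarithmic asymptotics of the degree of the corresponding tensor train variety.

*Introduction*—Random matrix product states (MPS) are a standard model for typical states of limited entanglement. The most studied ensemble, usually called RMPS, is built from independent Haar random unitaries [2,3]. Using the tangent space geometry of MPS [4], Leontica and Green [1] showed that this ensemble is biased. Their main result is that the Fubini–Study (FS) measure is obtained from it by inserting a power of the determinant of every right environment.

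This formula gives the measure only up to a partition function, and the determinants couple all sites. Reference [1] introduces a transfer operator and assumes that it has a gap. A first-order approximation then suggests a Marchenko–Pastur (MP) entanglement spectrum of aspect ratio $1/(2d-1)$. The numerics there show deviations, and the exact law is left open. Rosana and Schmidt [5] have since proved the determinant Jacobian for general bond dimensions and derived a recursive combinatorial formula for the total volume. To our knowledge, neither the growth rate of that volume nor the limiting spectrum has been found.

Here we find both, for open chains and every fixed $d\ge2$. A Fourier transform, of the kind used for quantum marginals in Ref. [6], turns the transfer operator into a logarithmic gas. Its interaction resembles that of Hoppe's model [7], for which lifting the eigenvalue density to a rotation-invariant one is a known device [8]. We adapt Baernstein's star-function argument [9] to prove that the gas has a unique equilibrium up to translation, and that this equilibrium is the projection of a radial density on a disc. A concentration estimate for Slater determinants then carries the result back to the Schmidt coefficients. The proofs are in the Supplementary Material.

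*Matrix product states*—We consider states of $N$ sites of dimension $d$ with Schmidt rank at most $D\ge2$ across every cut. Put
$$N_0=\lceil\log_dD\rceil,\qquad M=d^{N_0},\qquad n=N-2N_0,$$
and assume $n\ge1$. The rank condition is empty inside the first and last $N_0$ sites. We merge each of these blocks into one site of dimension $M\in[D,dD)$, which leaves $n+1$ bonds.

In left-canonical form, a state is specified by an isometry $V_0:\mathbb C^D\to\mathbb C^M$, isometries $V_1,\dots,V_n:\mathbb C^D\to\mathbb C^D\otimes\mathbb C^d$, and a unit vector in $\mathbb C^D\otimes\mathbb C^M$. Under $\mu_{RMPS}$ these are independent and Haar distributed. The right environment $\Gamma_n$ is the reduced state of the last vector, and
$$\Gamma_{j-1}=\mathrm{Tr}_p\,V_j\Gamma_jV_j^\dagger,$$
where $\mathrm{Tr}_p$ traces out the physical leg. The eigenvalues of $\Gamma_j$ are the squared Schmidt coefficients at bond $j$.

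We use the rescaled environments $X_j=D\Gamma_j$. They lie in $\mathcal S=\{X\ge0:\mathrm{Tr}X=D\}$, which carries the flat probability measure $m$.

*MPS measure*—Write $w(X)=(\det X)^{(d-1)D}$ and $b(X)=(\det X)^{M-D}$, so that $w\le b\le1$ on $\mathcal S$. The formula of Ref. [1], with the boundary exponent from Ref. [5, Corollary 9], reads
$$\mathrm d\mu_{FS}=\frac1{\mathcal Z}\,b(X_0)\prod_{j=1}^nw(X_j)\,\mathrm d\mu_{RMPS}.\tag{1}$$
On conjugation-invariant functions in $L^2(m)$, define
$$(T\psi)(X)=w(X)\,\mathbb E_V\,\psi(\mathrm{Tr}_pVXV^\dagger).$$
Under $\mu_{RMPS}$, the matrix $X_n$ has the fixed-trace Wishart density, proportional to $b$. For invariant functions $g_j$ we therefore have
$$\mathcal Z=\frac{\langle b,T^nb\rangle}{\langle b,1\rangle},\qquad \mathbb E_{FS}\prod_{j=0}^ng_j(X_j)=\frac{\langle b,g_nTg_{n-1}T\cdots Tg_0b\rangle}{\langle b,T^nb\rangle}.\tag{2}$$

The solution involves the Poisson kernels of the line and the plane,
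$$P(x)=\frac1{\pi(1+x^2)},\qquad \mathsf P(z)=\frac1{2\pi(1+|z|^2)^{3/2}}.$$
We will show that exactly one radius $a>0$ and one probability density $f$ on the disc $|z|\le a$ satisfy
$$f(z)=d\int_{|z'|\le a}\mathsf P(z-z')f(z')\,\mathrm d^2z',\qquad |z|\le a.\tag{3}$$
Extend $f$ by zero, let $\nu_*(h)=\int f(h,s)\,\mathrm ds$ be its marginal, and put
$$y_\pm=\pi\,(d\,P*\nu_*\pm\nu_*),\qquad E_d=\int\Big[\frac d2\log(1+h^2)-\log|h|\Big]\nu_*(h)\,\mathrm dh.\tag{4}$$
The region
$$\Omega=\{(h,y):|h|\le a,\ y_-(h)\le y\le y_+(h)\}$$
has area $2\pi$. We define $\rho_d$ as the law of $y/(d-1)$ for a uniform point of $\Omega$. A matrix $X$ is *$\epsilon$-atypical* if the cumulative distribution function of its eigenvalues differs somewhere from that of $\rho_d$ by at least $\epsilon$.

We can now state the main result.

**Theorem.** Fix an integer $d\ge2$.

**(a) Gap.** For each $D\ge2$, the operator $T$ is self-adjoint and Hilbert–Schmidt. Its norm $\Lambda$ is a simple eigenvalue with a positive unit eigenfunction $\phi$, and all other eigenvalues have smaller modulus. At fixed $D$, the law of $X_j$ converges in total variation to the *bulk law* $\phi^2\mathrm dm$, exponentially fast in $\min(j,n-j)$.

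**(b) Normalization.** There is $C=C(d)$ such that $e^{-CD^2}\Lambda^n\le\mathcal Z\le\Lambda^n$ for all $n\ge1$ and $D\ge2$. Moreover,
$$\lim_{D\to\infty}\frac{\log\Lambda}{D^2}=\frac{d^2}2\log d-\frac{d^2-1}2\log(d-1)-\frac{d-1}2-E_d.\tag{5}$$

**(c) Spectrum.** For every $\epsilon>0$ there are $c,C>0$, depending only on $d$ and $\epsilon$, such that for all $n\ge1$ and $D\ge2$,
$$\mathbb E_{FS}\,\#\{j:X_j\text{ is }\epsilon\text{-atypical}\}\le C\,(1+ne^{-cD^2}).\tag{6}$$
Under the bulk law, $X$ is $\epsilon$-atypical with probability at most $Ce^{-cD^2}$. Under the same law, $D^{-1}\mathrm{Tr}F(X)\to\int F\,\mathrm d\rho_d$ in mean as $D\to\infty$, for every continuous $F$ of polynomial growth.

Thus all but a vanishing fraction of the $n+1$ bonds have spectrum close to $\rho_d$ when $n,D\to\infty$, at any relative rate.

*Properties*—On $[0,a]$, the function $y_-$ is positive and strictly increasing, $y_+$ is strictly decreasing, and the two meet at $a$. The density of $\rho_d$ is therefore
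$$\rho_d\Big(\frac{y_\pm(h)}{d-1}\Big)=\frac{(d-1)h}{\pi},\qquad0\le h\le a.\tag{7}$$
It is unimodal, and its support is a compact interval bounded away from zero.

For no $d\ge2$ is $\rho_d$ an MP law, whatever the aspect ratio. Its mean is one, and as $d\to\infty$,
$$\mathrm{Var}\,\rho_d=\frac1{2d}-\frac1{8d^3}+O(d^{-4}).\tag{8}$$
The approximation of Ref. [1] has variance $1/(2d-1)$, so it is correct at leading order only. It is exact for the middle bond when $n=2$ and $M=D$, where Eq. (2) gives a density proportional to $w^2$. This example also shows that the constant term in Eq. (6) is needed.

Taking $F(x)=x\log x$ in part (c), the mean bulk entanglement entropy is
$$\log D-\int x\log x\,\mathrm d\rho_d(x)+o(1).$$
Part (b) gives the asymptotics of the degree computed recursively in Ref. [5]. For the projective variety of the states considered here,
$$\log\deg=nD^2\big[(d-1)\log n-E_d+o(1)\big]\qquad(n,D\to\infty).\tag{9}$$

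*Discussion*—At large bond dimension, the free energy and bulk entanglement spectrum of the unbiased ensemble reduce to Eq. (3). By rotation invariance, this is a linear eigenvalue problem in one variable.

Several questions remain. We do not prove that the gap in part (a) is uniform in $D$. Equation (6) bounds the number of atypical bonds but does not locate them, although we expect them to lie near the ends. We also do not address extreme Schmidt coefficients or the mixing time of the sampler in Ref. [1].

# Supplementary Material

Except in the derivation of Eq. (8), $d$ is fixed and constants may depend on it.

## I. Fourier transform of the transfer operator

In this section we compute the Fourier kernel of the transfer operator and prove part (a).

Let $A_1,\dots,A_d$ be $D\times D$ matrices with independent complex Gaussian entries of variance $1/D$. Put $Y=\sum A_s^\dagger A_s$ and $Y'=\sum A_sA_s^\dagger$. Give the Hermitian matrices the Euclidean volume associated with the squared norm $\mathrm{Tr}Y^2$. On invariant square-integrable functions, define $\mathcal T$ by
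$$\langle g,\mathcal T\psi\rangle=\mathbb E\big[\overline{g(Y)}\,\psi(Y')\big].$$
Both $Y$ and $Y'$ have the bounded Wishart density $C_D(\det Y)^{(d-1)D}e^{-D\mathrm{Tr}Y}$, and $A_s\mapsto A_s^\dagger$ exchanges them. So $\mathcal T$ is bounded and self-adjoint.

The stacked matrix $A$ equals $VY^{1/2}$, where $V$ is a Haar isometry independent of $Y$. Thus $Y'=\mathrm{Tr}_pVYV^\dagger$, and $\mathcal T$ acts separately on the slices $\mathrm{Tr}Y=D\tau$. Its component $\mathcal T_\tau$ vanishes for $\tau\le0$. For $\tau>0$ it lives on $\tau\mathcal S$, where dilation identifies it with
$$\theta(\tau)T,\qquad\theta(\tau)=C_D\,\tau^{(d-1)D^2}e^{-D^2\tau}.$$
It follows that $T$ is self-adjoint and
$$\|\mathcal T\|=\theta(d-1)\Lambda,\qquad \|\mathcal T_\tau\|\ge e^{-1}\|\mathcal T\|\quad\text{for }\tau\in I:=[d-1,\,d-1+1/D].\tag{10}$$

Apply the unitary Fourier transform with kernel $(D/2\pi)^{D^2/2}e^{-iD\mathrm{Tr}HY}$. If $H,H'$ have eigenvalues $h,h'$, Gaussian integration gives
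$$\mathbb E\,e^{-iD\mathrm{Tr}HY+iD\mathrm{Tr}H'Y'}=\prod_{j,l}\big(1+i(h_j-h'_l)\big)^{-d}.$$
The volume element in ordered eigenvalues is $W_D\Delta(h)^2\mathrm dh$, where $\Delta$ is the Vandermonde determinant and $W_D=(2\pi)^{D(D-1)/2}/\prod_{j<D}j!$. Absorbing $\sqrt{W_D}\,\Delta$ into the functions, we find that $\mathcal T$ has kernel $c_Dk$, with
$$k(h,h')=\frac{\Delta(h)\Delta(h')}{\prod_{j,l}(1+i(h_j-h'_l))^d},\qquad c_D=W_D\Big(\frac D{2\pi}\Big)^{D^2}.\tag{11}$$
By Harish-Chandra's formula [10], multiplication by $\Delta$ turns the matrix Fourier transform into the ordinary Fourier transform of antisymmetric functions, up to a constant phase. We may therefore regard the eigenvalues $y_j$ of $Y$ as the positions of $D$ fermions, and the $h_j$ as their momenta.

Write $\int'$ for integration over ordered $h,h'$ modulo simultaneous integer translations. A fundamental domain is obtained by placing either the mean or the lower median of $h'$ in $[0,1)$. For a bounded operator $S$ acting slice by slice,
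$$\frac{D^2}{2\pi}\int\|S_\tau\mathcal T_\tau\|_{HS}^2\,\mathrm d\tau=c_D^2\int'|Sk|^2,\tag{12}$$
where $S$ acts on the first argument of $k$. Both sides are the squared Hilbert–Schmidt norm of $S\mathcal T\,\mathbf 1_{[0,1)}(\mathrm{Tr}H/D)$. Indeed, the last factor is convolution in $\tau$ with a function of squared $L^2$ norm $D^2/2\pi$.

Cauchy's determinant identity gives
$$|k|^2\le D!^2\prod_{j,l}\big(1+(h_j-h'_l)^2\big)^{1-d}.$$
Keeping only the factors along a spanning tree of the complete bipartite graph shows that $\int'|k|^2<\infty$. By Eq. (12), $T$ is Hilbert–Schmidt.

### Simplicity of the leading eigenvalue

Up to a positive constant, $\langle g,T\psi\rangle$ equals $\mathbb E[\overline{g(Y)}\psi(Y')]$ with $A$ uniform on the sphere $\mathrm{Tr}Y=D$. The map $A\mapsto(Y,Y')$ from this sphere to pairs of matrices of trace $D$ is a submersion at $A$ if all Hermitian solutions of $A_sH=H'A_s$, $s=1,\dots,d$, are scalar.

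Let $X\in\mathcal S$ be positive definite with simple spectrum, and work in its eigenbasis. Take $A_2$ to be a small positive multiple of the all-ones matrix, $A_1=(X-A_2^2)^{1/2}$, and all other $A_s=0$. The equation for $s=1$ and its adjoint give
$$A_1(H-H')+(H-H')A_1=0,$$
so $H=H'$. This matrix commutes with $X$ and $A_2$ and is therefore scalar. Hence $X$ has a neighbourhood $U$ such that
$$\langle g,T\psi\rangle\ge c_U\int_Ug\,\mathrm dm\int_U\psi\,\mathrm dm\qquad(g,\psi\ge0),\tag{13}$$
with $c_U>0$. Such matrices $X$ form a connected set of full measure.

By Eq. (13), a nonnegative eigenfunction for $\Lambda$ is either almost everywhere zero or almost everywhere positive on each $U$. By connectedness it is positive almost everywhere.

Now let $\psi=\psi_+-\psi_-$ be a real eigenfunction for $\pm\Lambda$. One exists by compactness, and equality holds in $|\langle\psi,T\psi\rangle|\le\langle|\psi|,T|\psi|\rangle$. For $-\Lambda$, this forces $\langle\psi_\pm,T\psi_\pm\rangle=0$, contrary to Eq. (13). For $+\Lambda$, it makes $|\psi|$ an eigenfunction, so $T\psi_\pm=\Lambda\psi_\pm$ and one of $\psi_\pm$ vanishes. Two such eigenfunctions cannot be orthogonal, so $\Lambda$ is simple.

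By Eq. (2), the density of $X_j$ is proportional to $(T^jb)(T^{n-j}b)$. Since $\langle b,\phi\rangle>0$, part (a) follows.

## II. The variational problem

Put $\ell(x)=\frac12\log(1+x^2)$. For probability measures on $\mathbb R$, define
$$B(\nu,\nu')=\iint\ell(x-x')\,\mathrm d\nu(x)\,\mathrm d\nu'(x'),$$
$$E(\nu)=(d-1)B(\nu,\nu)+\iint\big[\ell(x-x')-\log|x-x'|\big]\,\mathrm d\nu(x)\,\mathrm d\nu(x').\tag{14}$$
Both integrands are nonnegative. This is the energy of the gas with weight $k(h,h)$.

Since $\ell(x)=\int_0^\infty(1-\cos sx)e^{-s}\mathrm ds/s$, measures with a logarithmic moment satisfy
$$\mathcal D(\nu,\nu'):=\int_0^\infty|\hat\nu(s)-\hat\nu'(s)|^2e^{-s}\frac{\mathrm ds}s=2B(\nu,\nu')-B(\nu,\nu)-B(\nu',\nu').\tag{15}$$

In this section we prove the following.

**Proposition 1.** Equation (3) has a unique solution $(a,f)$. The minimizers of $E$ are exactly the translates of $\nu_*$, and $\min E=E_d$.

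### Facts from potential theory

Write $U^\mu(z)=\int\log|z-x|\,\mathrm d\mu(x)$. Call a nonempty finite union of nondegenerate compact intervals *elementary*. For such a set $K$, let $\omega_K$ be the probability measure on $K$ maximizing $\int U^\mu\mathrm d\mu$, and let $r(K)=\log\operatorname{cap}K$ be the maximum. We use two groups of known results.

**(P1)** [11] We have $U^{\omega_K}=r(K)+g_K$, where $g_K\ge0$ is continuous and vanishes exactly on $K$. If $K\subset K'$, then $g_{K'}\le g_K$ and $\omega_{K'}|_K\le\omega_K$. In particular,
$$\int U^{\omega_K}\mathrm d\omega_L\ge\max(r(K),r(L)),\tag{16}$$
with equality exactly when one set contains the other.

**(P2)** [11–13] Let $Q$ be real analytic on $\mathbb R$, and let $0<s<\liminf_{|x|\to\infty}Q(x)/\log|x|$. A unique positive measure $\lambda_s$ of mass $s$ minimizes $\int(2Q-U^\lambda)\,\mathrm d\lambda$. Its support $K_s$ is elementary, and $Q-U^{\lambda_s}$ attains its minimum over $\mathbb R$ at every point of $K_s$. The sets $K_s$ increase with $s$, and
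$$\lambda_s=\int_0^s\omega_{K_{s'}}\,\mathrm ds'.$$
All these measures lie in one compact interval. Stronger growth assumptions on $Q$ in the references can therefore be met by increasing $Q$ outside it.

Finally, $\omega_{[-R,R]}$ is the marginal of the uniform measure on the circle of radius $R$, and $r([-R,R])=\log(R/2)$. Also, $P$ is the marginal of $\mathsf P$, and $U^P=\ell$ on $\mathbb R$.

### A rearrangement inequality

Let $K^*=[-2e^{r(K)},2e^{r(K)}]$ be the centred interval with the same capacity as $K$.

**Lemma 2.** For elementary $K$ and $L$,
$$B(\omega_K,\omega_L)\ge B(\omega_{K^*},\omega_{L^*}).$$
Equality holds only if $K$ and $L$ are concentric intervals.

*Proof. Step 1: two functions to compare.* For $t>0$ put $u_t(x)=U^{\omega_K}(x+it)$ and
$$\Psi(r,t)=\inf\Big\{\int u_t\,\mathrm d\mu:\ U^\mu\ge r\text{ on }\mathbb R\Big\},$$
where $\mu$ ranges over compactly supported probability measures on $\mathbb R$. This function is finite and convex in $r$. It is jointly continuous because $0\le\partial_tu_t\le1/t$. From $u_t\ge\log t$ and $u_t\ge U^{\omega_K}$ we get
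$$\Psi(r,t)\ge\max(r,r(K),\log t).\tag{17}$$

We compare it with
$$\Psi_0(r,t)=\frac1\pi\int_0^\pi U^{\omega_{K^*}}(2e^r\cos\vartheta+it)\,\mathrm d\vartheta.$$
Harmonicity and an integration by parts in $\vartheta$ give
$$\tfrac14e^{-2r}\partial_r^2\Psi_0+\partial_t^2\Psi_0=0.\tag{18}$$
The convolution of $\omega_{K^*}$ with $t^{-1}P(\cdot/t)$ is the marginal of a positive continuous radial density. It thus equals $\int_0^\infty\omega_{[-R,R]}\,p_t(R)\,\mathrm dR$ with $p_t>0$ continuous, and Eq. (16) gives
$$\Psi_0(r,t)=\int_0^\infty\max\big(r,\log\tfrac R2\big)\,p_t(R)\,\mathrm dR.\tag{19}$$
Hence $0<\partial_r\Psi_0<1$ and $\partial_r^2\Psi_0>0$. Also $\Psi_0-r\to0$ as $r\to\infty$, uniformly for bounded $t$ since $\Psi_0$ increases with $t$.

From its definition, $\Psi_0$ extends continuously to $t=0$ with value $\max(r,r(K))$, and
$$\Psi_0\le\max(r,r(K),\log t)+\log5.$$

*Step 2: a local inequality.* For elementary $L$, put
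$$\kappa(L)=\liminf_{\eta\downarrow0}\frac{r(L+[-\eta,\eta])-r(L)}\eta.$$
We first show that
$$\kappa(L)\ge\tfrac12e^{-r(L)},\quad\text{strictly unless }L\text{ is an interval}.\tag{20}$$
This is an infinitesimal Brunn–Minkowski inequality for capacity on the line; compare Ref. [14].

Let $\mathsf x,\mathsf y$ be the quantile functions of $\omega_L$ and $\omega_{[-1,1]}$. On $(0,1)^2$ put
$$q(s,s')=\frac{\mathsf y(s)-\mathsf y(s')}{\mathsf x(s)-\mathsf x(s')}>0.$$
Using the law of $\mathsf x+\eta\mathsf y$ as a trial measure gives
$$r(L+[-\eta,\eta])\ge r(L)+\iint\log(1+\eta q).$$
By Fatou's lemma and Jensen's inequality,
$$\kappa(L)\ge\iint q\ge\exp\iint\log q=\tfrac12e^{-r(L)}.$$
Equality forces $q$ to be constant, so that $L$ is an interval. This proves Eq. (20).

Now suppose that $r=r(L)$, that $\omega_L$ attains $\Psi(r,t)$, and that $\Psi-\chi$ has a local minimum at $(r,t)$ for a smooth function $\chi$. We claim that, at this point,
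$$\kappa^2\partial_r^2\chi+\partial_t^2\chi\le0\qquad\text{for every finite }0<\kappa\le\kappa(L).\tag{21}$$
By continuity it suffices to treat $\kappa<\kappa(L)$.

For small $\eta$, the set $L'=(L+\eta)\cup(L-\eta)$ equals $L+[-\eta,\eta]$. Thus $r(L')=r+\zeta$ with $\zeta\ge\kappa\eta$. By (P1),
$$\mu=\omega_{L+\eta}+\omega_{L-\eta}-\omega_{L'}$$
is a probability measure with $U^\mu\ge r-\zeta$. Testing with $\omega_{L'}$ and $\mu$, and using convexity in $r$, gives
$$\Psi(r+\kappa\eta,t)+\Psi(r-\kappa\eta,t)\le\int[u_t(x+\eta)+u_t(x-\eta)]\,\mathrm d\omega_L(x).$$
Also $\Psi(r,t\pm\eta)\le\int u_{t\pm\eta}\,\mathrm d\omega_L$. Since $u$ is harmonic in $(x,t)$, these four values of $\Psi$ sum to at most $4\Psi(r,t)+O(\eta^4)$. The same inequality then holds for $\chi$, which proves Eq. (21).

*Step 3: the maximum principle.* For $0<\delta<1$ take
$$\chi=(1-\delta)\Psi_0+\delta r-\delta\sqrt t,$$
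so that
$$\Psi-\chi=(1-\delta)(\Psi-\Psi_0)+\delta(\Psi-r)+\delta\sqrt t.$$
By Step 1, this is positive for large $t$ and for very negative $r$. In the remaining region, its lower limit is nonnegative as $r\to\infty$ or $t\to0$. If it is negative anywhere, it therefore attains a global minimum at some $(r,t)$ with $t>0$.

Put $s=\partial_r\chi(r,t)\in(0,1)$. Since $\chi$ is strictly convex in its first argument, $r$ is the unique minimizer of $r'\mapsto\Psi(r',t)-sr'$.

Apply (P2) with $Q=u_t$ and mass $s$. Let $c_0$ be the minimum of $u_t-U^{\lambda_s}$. Whenever $U^\mu\ge r'$,
$$\int u_t\,\mathrm d\mu\ge c_0+\int U^\mu\,\mathrm d\lambda_s\ge c_0+sr'.$$
Equality holds for $\mu=\omega_{K_s}$ and $r'=r(K_s)$. So $r=r(K_s)$, and $\omega_{K_s}$ attains $\Psi(r,t)$.

Equations (20) and (21) now give $\frac14e^{-2r}\partial_r^2\chi+\partial_t^2\chi\le0$. But by Eq. (18), this expression equals $\delta t^{-3/2}/4>0$. Hence $\Psi\ge\chi$ everywhere, and letting $\delta\to0$ gives $\Psi\ge\Psi_0$. In particular,
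$$B(\omega_K,\omega_L)\ge\Psi(r(L),1)\ge\Psi_0(r(L),1)=B(\omega_{K^*},\omega_{L^*}).$$

*Step 4: equality.* If equality holds, Eq. (21) applies at $(r(L),1)$ with $\chi=\Psi_0$. By Eq. (18) and $\partial_r^2\Psi_0>0$, it gives $\kappa(L)\le\frac12e^{-r(L)}$. So $L$ is an interval, and by symmetry so is $K$.

Translate both sets so that $K=K^*$. If $L$ is not centred, then $L$ and $[-R,R]$ are not nested for an open set of radii $R$. Integrating Eq. (16) against $p_1$ and comparing with Eq. (19) would give strict inequality. ∎

### Proof of Proposition 1

If $\nu$ has median zero, then $\ell*\nu\ge\ell/2$, so $\int\ell\,\mathrm d\nu\le2E(\nu)$. Tightness and lower semicontinuity give a minimizer of $E$.

Let $\nu$ be any minimizer and put $Q=d\,\ell*\nu$. This field is real analytic, with $\liminf Q/\log|x|\ge d$. By Eq. (15),
$$\int(2Q-U^\mu)\,\mathrm d\mu=E(\mu)+d\,\mathcal D(\mu,\nu)+d\,B(\nu,\nu),$$
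which is smallest at $\mu=\nu$. Thus (P2) gives $\nu=\int_0^1\omega_{K_s}\mathrm ds$ with nested elementary sets $K_s$.

Replace each $K_s$ by $K_s^*$. By Eq. (16), this preserves $\int U^\nu\mathrm d\nu$. By Lemma 2, it does not increase $B(\nu,\nu)$. Minimality forces equality in the lemma for almost every pair $(s,s')$. After a translation, almost every $K_s$ is therefore a centred interval.

It follows that $\nu$ is the marginal of a radial probability measure $\mu$ on a closed disc of radius $a$, where $[-a,a]=\operatorname{supp}\nu$.

Put $\sigma=d\,\mathsf P*\mu-\mu$. The potential of its marginal is $Q-U^\nu$, which attains its minimum on all of $[-a,a]$. Integrating this potential against $\omega_{[-R,R]}$ shows that
$$R\mapsto\int\log\max(R,|z|)\,\mathrm d\sigma(z)$$
attains its minimum on all of $(0,a]$. Its right derivative is $\sigma(\{|z|\le R\})/R$.

So the radial measure $\sigma$ vanishes on the open disc and has nonnegative mass on the boundary circle. On that circle $\sigma=-\mu$, so it vanishes there too. Hence $\mu$ has a density $f$ solving Eq. (3).

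If $(a',f')$ is another solution, say with $a'\ge a$, symmetry of $\mathsf P$ gives
$$\int ff'=d\int f'\,(\mathsf P*f)=\int ff'+d\int_{a<|z|\le a'}f'\,(\mathsf P*f).$$
Both densities are positive on their discs, so $a'=a$. The Perron–Frobenius theorem for positive continuous kernels then gives $f'=f$.

Finally,
$$\min E=\int(Q-U^\nu)\,\mathrm d\nu=Q(0)-U^\nu(0)=E_d.\qquad∎$$

## III. Leading eigenvalue

We now estimate the gas with weight $|k|^2$, using the truncation method of Ref. [15].

Let $\nu_h$ be the empirical measure of $h$, and put
$$J(\nu,\nu')=E(\nu)+E(\nu')+d\,\mathcal D(\nu,\nu').$$
Define $J_\gamma$ by truncating the square bracket in Eq. (14) at height $\gamma\ge0$. These functionals are weakly lower semicontinuous and increase to $J$. Equations (11) and (15) give
$$|k(h,h')|^2\le\exp\big(-D^2J_\gamma(\nu_h,\nu_{h'})+2\gamma D\big).$$

Restrict to pairs for which $\nu'$ has a median in $[0,1]$, so that $\ell*\nu'\ge(\ell-1)/2$. Each of $B(\nu,\nu)$, $B(\nu',\nu')$ and $2B(\nu,\nu')$ is at most $J_\gamma$. Hence
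$$\int\ell\,\mathrm d(\nu+\nu')\le3J_\gamma+2.$$
The sublevel sets of $J_\gamma$ are therefore compact, and $\int'e^{-6DJ_\gamma}\le e^{4D}\pi^{2D}$. For $D>6$ and any measurable set $\mathcal F$ of configurations, we obtain
$$\int'_{\mathcal F}|k|^2\le\exp\Big(-(D^2-6D)\inf_{\mathcal F}J_\gamma+O_\gamma(D)\Big).\tag{22}$$
By compactness, $\inf J_\gamma\uparrow\inf J$ on every closed set of pairs. By Proposition 1, $\min J=2E_d$. The minimum is attained exactly on the compact set $\mathcal M$ of pairs whose members both equal $\nu_*$ translated by some amount in $[0,1]$.

For a lower bound, let $h_j^*$ be the $(j-\frac12)/D$ quantile of $\nu_*$. Since $\nu_*$ is bounded, $|h_j^*-h_l^*|\ge c|j-l|/D$. This controls the logarithmic singularity in the Riemann sum, so
$$k(h^*,h^*)=e^{-D^2E_d+o(D^2)}.$$
For $h,h'$ in the cube of side $D^{-3}$ centred at $h^*$, the same spacing bound gives $k(h,h')=(1+o(1))k(h^*,h^*)$. Integrating over this cube, and using Eq. (22) for the upper bound, we find
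$$\int'|k|^2=e^{-2D^2E_d+o(D^2)}.$$

The indicator of the cube is also a trial function for $\mathcal T$. Equations (10) and (12) supply the matching upper bound, so
$$\theta(d-1)\Lambda=\|\mathcal T\|=c_D\,e^{-D^2E_d+o(D^2)}.\tag{23}$$
The Laguerre integral for $C_D$ and Stirling's formula give
$$\frac{c_D}{C_D}=\frac{D^{-(d-1)D^2}}{(2\pi)^D}\prod_{j=0}^{D-1}\frac{((d-1)D+j)!}{j!}=e^{D^2(\Upsilon+o(1))},\tag{24}$$
where
$$\Upsilon=\int_0^1\!\!\int_0^{d-1}\log(u+v)\,\mathrm dv\,\mathrm du=\frac{d^2}2\log d-\frac{(d-1)^2}2\log(d-1)-\frac32(d-1).$$
Inserting $\theta(d-1)=C_D((d-1)/e)^{(d-1)D^2}$ proves Eq. (5).

Let $\mathbb Q$ be the probability measure proportional to $|k|^2$ on the fundamental domain defined by the median. The estimates above have two further consequences for large $D$.

**(C1)** For every weak neighbourhood of $\mathcal M$, there is $c>0$ such that $(\nu_h,\nu_{h'})$ lies outside it with $\mathbb Q$-probability at most $e^{-cD^2}$. This follows from Eq. (22).

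**(C2)** If $S$ acts slice by slice and $\int'|Sk|^2\le e^{-cD^2}\int'|k|^2$, then
$$\|S_\tau\mathcal T_\tau\|\le e^{-cD^2/3}\|\mathcal T_\tau\|\quad\text{for some }\tau\in I.$$
This follows from Eqs. (10), (12) and (23).

## IV. Limiting spectrum of the right environment

For fixed $h'$, the function $k(\cdot,h')$ is a Slater determinant. In momentum space, its one-particle subspace is
$$\mathcal V=\{p(h)q(h):\deg p<D\},\qquad q(h)=\prod_l\big(1+i(h-h_l')\big)^{-d}.$$
Draw $h'$ from $\mathbb Q$, and then draw positions $y_1,\dots,y_D$ from the normalized Slater state. Conditionally on $h'$, these form the determinantal process of the projection onto $\mathcal V$. We find the conditional mean of their empirical measure and then bound its fluctuations.

### The mean

Fix a real $\xi\neq0$. The operator $e^{-i\xi y}$ shifts momentum by $\xi/D$. The conditional mean of $D^{-1}\sum_je^{-i\xi y_j}$ is thus $\mathbb E_{\mathbb Q}[\Theta_\xi\mid h']$, where
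$$\Theta_\xi=\frac1D\sum_j\beta(h_j)\prod_{l\ne j}\Big(1+\frac{\xi/D}{h_j-h_l}\Big),\qquad\beta(z)=\frac{q(z+\xi/D)}{q(z)}.$$
As with Macdonald difference operators [16], this is a sum of residues:
$$\Theta_\xi=1+\frac1{2\pi i\xi}\oint(\alpha-1)(\beta-1)\,\mathrm dz,\qquad \alpha(z)=\prod_l\Big(1+\frac{\xi/D}{z-h_l}\Big).$$
The contour is the positively oriented boundary of the strip $|\mathrm{Im}\,z|<1/2$.

On this contour, $|\alpha(z)-1|\le C_\xi\int|z-x|^{-1}\mathrm d\nu_h(x)$, and $\beta-1$ obeys the same bound with $\nu_{h'}$. Both functions are bounded in $L^2$ on the contour. So $\Theta_\xi$ is bounded uniformly in $D,h,h'$.

Suppose that $D\to\infty$ and $(\nu_h,\nu_{h'})$ tends to a point of $\mathcal M$. By translation invariance we may take it to be $(\nu_*,\nu_*)$. Put
$$G(z)=\int\frac{\nu_*(x)}{z-x}\,\mathrm dx.$$
Then $\alpha\to e^{\xi G(z)}$ and $\beta\to e^{-\xi d\,G(z-i)}$ locally uniformly on the contour. The bounds above and tightness give convergence of $\alpha-1$ and $\beta-1$ in $L^2$ as well. Hence
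$$\Theta_\xi\to\frac1{2\pi i\xi}\oint e^{\xi[G(z)-d\,G(z-i)]}\,\mathrm dz,$$
where the contour now closely surrounds $[-a,a]$.

By Eq. (3), $f$ is smooth on the closed disc. So $\nu_*$ is Hölder continuous and $G$ has continuous boundary values. Since $d\,\ell*\nu_*-U^{\nu_*}$ is constant on $[-a,a]$, differentiation gives
$$\mathrm{Re}\,G(h\pm i0)=d\,\mathrm{Re}\,G(h-i),\qquad|h|<a.\tag{25}$$
Therefore $G(h\pm i0)-d\,G(h-i)=-iy_\pm(h)$, and the limit of $\Theta_\xi$ is
$$\Theta_\xi^*=\int_{-a}^a\frac{e^{-i\xi y_-(h)}-e^{-i\xi y_+(h)}}{2\pi i\xi}\,\mathrm dh=\frac1{2\pi}\iint_\Omega e^{-i\xi y}\,\mathrm dh\,\mathrm dy.$$
Combine this with (C1), boundedness of $\Theta_\xi$, and Markov's inequality for the conditional probability given $h'$. For every $\delta>0$, there is $c>0$ such that for large $D$,
$$\mathbb Q\Big(\big|\mathbb E_{\mathbb Q}[\Theta_\xi\mid h']-\Theta^*_\xi\big|>\delta\Big)\le e^{-cD^2}.\tag{26}$$

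### Concentration

General concentration bounds for determinantal processes, and their behaviour under multiplicative tilts, are treated in Ref. [17]. We need a bound at speed $D^2$, which comes from the rational form of $q$.

**Lemma 3.** Let $F$ be real, bounded and 1-Lipschitz, and put $\Sigma=\sum_jF(y_j)$. Conditionally on any $h'$,
$$\log\mathbb E\,e^{t(\Sigma-\mathbb E\Sigma)}\le2d^2t^2\qquad(|t|\le D).$$

*Proof.* Let $\mathsf R_l$ be multiplication by $(1+i(h-h_l'))^{-1}$ in momentum space. Since $y=\frac iD\partial_h$ there,
$$y(pq)=\frac iDp'q+\frac dD\sum_l\mathsf R_l(pq).$$
Thus $y-\frac dD\sum_l\mathsf R_l$ preserves $\mathcal V$. Also, $\mathsf R_l$ maps a codimension-one subspace of $\mathcal V$ into $\mathcal V$, namely the one where $p$ is divisible by $1+i(h-h_l')$.

Tilting the law by $e^{t\Sigma}$ gives the Slater state of the subspace $e^{tF/2}\mathcal V$. Let $\Pi_t$ be the orthogonal projection onto it, and put $\mathsf R_l^t=e^{tF/2}\mathsf R_le^{-tF/2}$. Then
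$$(1-\Pi_t)\,y\,\Pi_t=\frac dD\sum_l(1-\Pi_t)\mathsf R_l^t\Pi_t,$$
and each summand has rank at most one.

In position space, $\mathsf R_l$ is convolution with $De^{-D(1-ih_l')y}\mathbf 1_{y>0}$. For $|t|\le D$, the kernel of $\mathsf R_l^t$ is therefore bounded in modulus by $De^{-D(y-y')/2}\mathbf 1_{y>y'}$. This gives $\|\mathsf R_l^t\|\le2$, and hence
$$\|(1-\Pi_t)y\Pi_t\|_{HS}\le2d.$$

The second derivative of $\log\mathbb Ee^{t\Sigma}$ is the variance of $\Sigma$ under the tilted law, namely
$$\frac12\iint(F(y)-F(y'))^2|\Pi_t(y,y')|^2\,\mathrm dy\,\mathrm dy'\le\|(1-\Pi_t)y\Pi_t\|_{HS}^2\le4d^2.$$
Integrating twice proves the lemma. ∎

Apply Lemma 3 and Chernoff's bound to multiples of $\cos\xi y$ and $\sin\xi y$. Together with Eq. (26), this gives, for fixed $\xi,\delta$ and large $D$,
$$\Pr\Big(\Big|\frac1D\sum_je^{-i\xi y_j}-\Theta_\xi^*\Big|>\delta\Big)\le e^{-cD^2}.\tag{27}$$

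### The bulk law

Let $\mathcal B\subset\mathcal S$ be the set of $\epsilon$-atypical matrices. Their empirical measures, over all $D$, are supported on $[0,\infty)$ and have mean one. They therefore have compact weak closure. This closure omits $\rho_d$, whose distribution function is continuous. So finitely many values of the characteristic function separate it from $\rho_d$ by a fixed margin.

For $Y=\tau X$ with $\tau\in I$, replacing $\tau$ by $d-1$ changes $D^{-1}\mathrm{Tr}\,e^{-i\xi Y}$ by at most $|\xi|/D$. By Eq. (27), the event $\{\tau\in I,\ Y/\tau\in\mathcal B\}$ thus has probability at most $e^{-cD^2}$.

Let $S$ be the indicator of this event. Its probability is exactly $\int'|Sk|^2/\int'|k|^2$, so (C2) applies. With a new constant $c>0$, we obtain
$$\|\mathbf 1_{\mathcal B}T\|\le e^{-cD^2}\Lambda\qquad\text{for large }D.\tag{28}$$
Applying this to $\phi$ gives $\int_{\mathcal B}\phi^2\mathrm dm\le e^{-2cD^2}$.

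For unbounded test functions we also need moment bounds. Write $\mathrm{tr}=D^{-1}\mathrm{Tr}$. By Wick's theorem, the Fourier kernel of $(\mathrm{tr}\,Y^p)\mathcal T$ is $c_Dk$ times a polynomial in the quantities
$$\big(1+i(h_j-h'_l)\big)^{-1}=\int_0^\infty e^{-s}e^{-ish_j}e^{ish_l'}\,\mathrm ds.$$
The coefficients of this polynomial are nonnegative. Their sum is the Wishart moment $\mathbb E\,\mathrm{tr}\,Y^p$, which is bounded by a constant $C_p$ independent of $D$.

The integral shows that multiplying a kernel by one of these quantities averages left and right multiplications by unitaries. It cannot increase the operator norm, so
$$\|(\mathrm{tr}\,Y^p)\mathcal T\|\le C_p\|\mathcal T\|.$$
The left side equals $\sup_\tau\tau^p\theta(\tau)\|(\mathrm{tr}\,X^p)T\|$. Taking $\tau=d-1$ gives $\|(\mathrm{tr}\,X^p)\phi\|\le C_p$. This supplies uniform integrability and completes the bulk statements of part (c).

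## V. Finite chains

In this section we bound the overlap of the boundary vector $b$ with $\phi$, and complete parts (b) and (c). Since $b\ge w=T1$,
$$\langle b,\phi\rangle\ge\Lambda\int\phi\,\mathrm dm.$$
We bound the last integral by an uncertainty principle.

Put $C_0=2E_d+1$, and let $S$ be the Fourier multiplier by the indicator of $\{B(\nu_h,\nu_h)>C_0\}$. It depends only on the traceless part of $H$, so it acts slice by slice. Since $J_0\ge B(\nu_h,\nu_h)$, Eq. (22) shows that (C2) applies.

Let $\phi_\tau$ be the dilation of $\phi$ to $\tau\mathcal S$, normalized in $L^2$ of Euclidean volume. For large $D$ and some $\tau\in I$, we have $\|S_\tau\phi_\tau\|\le1/2$.

Let $\mathcal G$ be the set of traceless $H$ with $B(\nu_h,\nu_h)\le C_0$. Bounding the Fourier transform of $\phi_\tau$ by its $L^1$ norm gives
$$\frac34\le\Big(\frac D{2\pi}\Big)^{D^2-1}\operatorname{vol}(\mathcal G)\operatorname{vol}(\tau\mathcal S)\Big(\int\phi\,\mathrm dm\Big)^2.\tag{29}$$

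On $\mathcal G$ we have $\Delta(h)^2\le e^{C_0D^2}$. In the fundamental domain defined by the median, the condition $B(\nu_h,\nu_h)\le C_0$ also gives $\sum_j\ell(h_j)\le(2C_0+1)D$. This confines $h$ to a set of Lebesgue measure $e^{O(D)}$. On $\tau\mathcal S$,
$$\Delta(y)^2\le\prod_j(1+y_j)^{2D}\le e^{2\tau D^2}.$$
Both volumes in Eq. (29) are thus at most $W_De^{O(D^2)}$. Stirling's formula gives $W_D^2D^{D^2}=e^{O(D^2)}$. With Eq. (5), we conclude that
$$\langle b,\phi\rangle^2\ge e^{-CD^2}.\tag{30}$$
Enlarging $C$ covers the finitely many small values of $D$.

Since $b\ge0$ and $T$ preserves positivity, we still need to exclude cancellation from negative eigenvalues when $n$ is odd. In fact $T$ is positive semidefinite. By Cauchy's identity,
$$\prod_{j,l}\big(1+i(h_j-h_l')\big)^{-1}=\frac{\det\big[(1+i(h_j-h_l'))^{-1}\big]}{\Delta(h)\Delta(h')}.$$
The numerator is a determinant of inner products of the functions $e^{-s/2+ish}$ in $L^2(0,\infty)$, so this kernel is positive semidefinite. By the Schur product theorem, so is its $d$th power, and hence so is $k$.

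It follows that
$$\Lambda^n\langle b,\phi\rangle^2\le\langle b,T^nb\rangle\le\Lambda^n\|b\|^2.$$
Since $\|b\|^2\le\langle b,1\rangle\le1$, Eqs. (2) and (30) complete part (b).

Let $\mathcal N$ count the $\epsilon$-atypical bonds. In Eq. (2) take $g_j=e^{\lambda\mathbf 1_{\mathcal B}}$ with $\lambda=cD^2/2$. Equation (28) gives $\|g_jT\|\le\Lambda(1+e^{-cD^2/2})$, so
$$\mathbb E_{FS}\,e^{\lambda\mathcal N}\le e^{\lambda+CD^2}\big(1+e^{-cD^2/2}\big)^n.$$
By Jensen's inequality,
$$\mathbb E_{FS}\,\mathcal N\le1+\frac{2C}c+\frac n\lambda e^{-cD^2/2}.$$
This is Eq. (6) for large $D$. The remaining values of $D$ follow from $\mathcal N\le n+1$ after enlarging the constant. The theorem is proved. ∎

## VI. Properties of the solution

### Shape of the spectrum

The density $f$ is the limit of the normalized iterates of the operator in Eq. (3), started from a constant on the disc. Convolution with $\mathsf P$ and restriction to the disc both preserve radially nonincreasing functions. So $f$ is radially nonincreasing.

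It follows that $\nu_*$ is even and strictly decreasing on $[0,a]$, with $\nu_*(a)=0$. Then $P*\nu_*$ is even and nonincreasing on $[0,\infty)$, so $y_+$ is strictly decreasing on $[0,a]$.

By Eq. (3), $d\,\mathsf P*f-f$ vanishes on the disc. Taking its marginal gives
$$y_-(h)=d\int_{|z|>a}\frac{(\mathsf P*f)(z)}{\sqrt{|z|^2-h^2}}\,\mathrm d^2z,\qquad|h|\le a.$$
This is positive and strictly increasing in $|h|$. The horizontal section of $\Omega$ at height $y_\pm(h)$ is therefore $[-h,h]$, which proves Eq. (7).

Suppose that $\rho_d$ were an MP law. By Eq. (7), $y_\pm(h)$ would be the two roots of
$$h^2y^2=\alpha^2(y_1-y)(y-y_0)$$
for some constants $\alpha>0$, $y_0$ and $y_1$. Their sum $2\pi d\,(P*\nu_*)(h)$ would be proportional to $(\alpha^2+h^2)^{-1}$ on $(0,a)$, and by analyticity on all of $\mathbb R$.

This means that $\hat\nu_*(s)=e^{(1-\alpha)|s|}$. Compact support makes $\hat\nu_*$ smooth, so $\alpha=1$ and $\nu_*$ is a point mass. This is a contradiction.

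### Mean and variance

Stationarity of $E$ under dilations of $\nu_*$ gives
$$\iint\frac{(h-h')^2}{1+(h-h')^2}\,\mathrm d\nu_*(h)\,\mathrm d\nu_*(h')=\frac1d.\tag{31}$$
Put $\Phi(h)=\int(1-i(h-h'))^{-1}\mathrm d\nu_*(h')$. The vertical section of $\Omega$ at $h$ has centre $d\,\mathrm{Re}\,\Phi(h)$ and half-length $\pi\nu_*(h)$. By Eq. (31), $y$ has mean $d-1$, so $\rho_d$ has mean one.

Taking the imaginary part of $\int_{\mathbb R}G(h+i0)^3\mathrm dh=0$ and using Eq. (25) gives
$$\frac{\pi^2}3\int\nu_*^3\,\mathrm dh=d^2\int(\mathrm{Im}\,\Phi)^2\,\mathrm d\nu_*.$$
Hence
$$\mathrm{Var}\,\rho_d=\frac{d^2}{(d-1)^2}\,\mathrm{Var}\,\Phi,\qquad \mathrm{Var}\,\Phi:=\int|\Phi|^2\mathrm d\nu_*-\Big|\int\Phi\,\mathrm d\nu_*\Big|^2.$$

The leading eigenvalue of $\mathsf P$ on the disc is $1/d$ and increases with the radius. So $a\to0$ as $d\to\infty$. Equation (3) then shows that $f$ is constant up to a factor $1+O(a^2)$, and that $a^2\sim2/d$.

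Let $\eta=1/(2d)$, and let $v_p$ be the moments of $\nu_*$. Comparison with the semicircle law gives $v_4=2v_2^2+O(\eta^3)$. Expanding Eq. (31) and $\Phi$ yields
$$\eta=v_2-v_4-3v_2^2+v_6+15v_2v_4+O(\eta^4),$$
$$\mathrm{Var}\,\Phi=v_2-v_4-7v_2^2+v_6+26v_2v_4+21v_2^3+O(\eta^4).$$
Thus $v_2=\eta+5\eta^2+O(\eta^3)$ and $\mathrm{Var}\,\Phi=\eta-4\eta^2+3\eta^3+O(\eta^4)$. Dividing by $(1-2\eta)^2$ proves Eq. (8).

### Degree of the variety

The variety has complex dimension
$$\mathfrak d=n(d-1)D^2+D(M-D)+DM-1.$$
By Ref. [5, Eq. (3) and Corollary 11],
$$\deg=\frac{\mathfrak d!}{(DM-1)!}\,g_M\,g_{dD}^{\,n}\,D^{-n(d-1)D^2-D(M-D)}\,\mathcal Z,\qquad g_K=\prod_{j=0}^{D-1}\frac{j!}{(K-D+j)!}.$$
Here $\pi^{D(K-D)}g_K$ is the volume of the Grassmannian of $D$-planes in $\mathbb C^K$.

Insert part (b) and Eq. (24), and apply Stirling's formula. The leading powers of $D$ cancel, and the two end blocks contribute $O(D^2\log n)$ to the logarithm. What remains, divided by $nD^2$, is
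$$(d-1)\log\frac{n(d-1)}e-\Upsilon+\frac{\log\Lambda}{D^2}+o(1)=(d-1)\log n-E_d+o(1).$$
This is Eq. (9).
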